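# Opinion dynamics with collective memory: when can the past of a society be read from its couplings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion model of Boschi, Cammarota and Kühn, the coupling between two of the $N$ agents is an average of their past agreement, discounted at a rate $\gamma$. We ask whether an observer who sees only the present couplings can reconstruct the news that produced them. We take a stream of independent, unbiased binary news items, each aligning the opinions for a time $\Delta_0$, and let $N\to\infty$ with $N\gamma\Delta_0\to a$. We prove an all-or-nothing transition at $a=2\log 2$. Above it, the news of any fixed number of memory times can be recovered, up to signs and arbitrarily small errors in content and date. This requires the couplings only to a precision independent of $N$, even when the errors are adversarial. Recovery remains possible for the full noisy dynamics if the signals are strong and long enough. Below the threshold, even exact couplings give an average overlap with the past that tends to zero as the period considered grows. The reconstruction is by exhaustive search.

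*Keywords:* Opinion dynamics, Collective memory, Forgetful Hebbian couplings, Matrix factorization

## 1. Introduction

Relations of trust and mistrust outlast the events that created them. Two different questions can therefore be asked about the memory of a society. One is what the society itself is able to recall. The other is what a historian could deduce from its present relations.

Boschi, Cammarota and Kühn [1] introduced a model in which both questions have a precise meaning. Its couplings record an exponentially weighted history of agreement, and under strong news they become those of a Hopfield network [3] with forgetting [4, 5]. The first question is studied in [1] and, for an endless stream of distinct news, in [2]. The replica analysis of [2] finds that the society recalls only items younger than a critical age, and none at all if it forgets too slowly.

The second question does not seem to have been asked for forgetful couplings. For finitely many patterns of equal weight, Sussmann [6] distinguished storage from retrieval and showed that exact Hebb weights determine of the order of $N/\log N$ random patterns. Kueng and Tropp [7] gave an efficient decomposition for $O(\sqrt N)$ patterns. With noise and extensively many patterns one meets extensive-rank matrix factorization, where transitions for binary patterns have been located by mean-field methods and simulations [8, 9]. Our matrix has full rank and contains infinitely many patterns, extensively many of which have nearly the weight of the newest.

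In the present work we locate the transition exactly. The law of the couplings is a self-similar measure in dimension $N(N-1)/2$, and our starting point is Hochman's method for such measures [10, 11]: a deficit of dimension produces a random vector that can be added repeatedly at almost no cost in entropy. His inverse theorems concern a fixed dimension and vanishing scales, so they do not apply at a precision independent of $N$. We replace them with an argument uniform in the dimension, based on the symmetry of the model under reversal of individual opinions. A rigidity argument then turns the entropy estimate into a reconstruction.

Section 2 describes the model and Section 3 states the results. Section 4 computes the information left by one news item. Sections 5 and 6 treat slow and fast forgetting, Section 7 the full dynamics, and Section 8 societies of fixed size. Two estimates are proved in the appendices.

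## 2. The model

Agent $i$ has a preference field $u_i$ and expresses the opinion $g_i=g(u_i)$, where $g$ is nondecreasing and Lipschitz with limits $\pm1$. The dynamics of [1] is

$$\dot u_i=-u_i+I_i+\sum_{j\ne i}J_{ij}g_j+\eta_i,\qquad J_{ij}(t)=\frac{J_0\gamma}{N}\int_0^t g_i(s)g_j(s)e^{-\gamma(t-s)}\,ds. \tag{1}$$

Here $J_0>0$, the $\eta_i$ are independent white noises of variance $\sigma^2$, and the $u_i(0)$ are independent $\mathcal N(0,\sigma^2/2)$ variables.

As in [2], a new item arrives every $\Delta_0$ units of time. We number the items $\mu=0,1,\dots$ backwards from the present. During item $\mu$ the signal is $I_i=I_0\xi_i^\mu$, where the $\xi_i^\mu$ are independent uniform signs. The *history* is the matrix $X=(\xi_i^\mu)$, with columns $\xi^\mu$ and rows $x_i$. We write $X^{<n}$ for its first $n$ columns and $X_P$ for its rows in a set $P$.

### 2.1. Agents' interactions as a record of the news

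Put

$$\ell=\gamma\Delta_0,\qquad \lambda=e^{-\ell},\qquad D=\binom N2,\qquad w_\mu=\sqrt{1-\lambda^2}\,\lambda^\mu,\qquad W=\operatorname{diag}(w_\mu).$$

In the strong-signal approximation of [1, 2], the opinions equal the current item. After a long history the couplings are then proportional to

$$K_{ij}=K(X)_{ij}=\sum_{\mu\ge0}w_\mu\xi_i^\mu\xi_j^\mu,\qquad i<j. \tag{2}$$

We regard $K$ as a vector in $\mathbb R^D$ with Euclidean norm $|\cdot|$, so that $\mathbb E|K|^2=D$. Limits $N\to\infty$ are taken along any sequence of pairs $(N,\ell)$ with $N\ell\to a\in(0,\infty)$. Logarithms are natural.

A *decoder* maps the observed couplings to a proposed history $\hat X$. The sign of an item does not affect $K$, and exchanging items of nearly equal age affects it very little. For $T,\delta>0$ and $n=\lfloor T/\ell\rfloor$ we therefore measure success by the overlap

$$m_{T,\delta}(X,\hat X)=\frac1n\sum_{\mu<n}\ \max_{\nu\ge0:\ |\nu-\mu|\le\delta/\ell}\frac{|\xi^\mu\cdot\hat\xi^\nu|}{N}. \tag{3}$$

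It covers the last $T$ memory times $1/\gamma$, and allows an error of $\delta$ memory times in the dates.

### 2.2. Entropy at finite precision

The letter $Z$, with or without indices, denotes a standard Gaussian vector independent of everything else. We write $H$, $h$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information. For $V\in\mathbb R^k$ with side information $O$, let

$$S_r(V|O)=I(V;V+rZ\,|\,O)=h(V+rZ\,|\,O)-h(rZ).$$

Such smoothed entropies are used for Bernoulli convolutions in [13]. We need three standard properties.

**(S1)** For any function $v$,
$$0\le S_r(V|O)\le\frac k2\log\Big(1+\frac{\mathbb E|V-v(O)|^2}{kr^2}\Big).$$
Enlarging $O$ or dropping coordinates of $V$ does not increase $S_r$.

**(S2)** If $r\le r'$, then $0\le S_r(V|O)-S_{r'}(V|O)\le k\log(r'/r)$.

**(S3)** If $(V,O)$ and $(V',O')$ are independent, then
$$S_r(V+V'|O,O')-S_r(V'|O')=I(V;V+V'+rZ\,|\,O,O').$$
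This increment lies between $0$ and $S_r(V|O)$. It does not increase when a further independent vector, with its own side information, is added to $V'$.

These follow from the maximal entropy of the Gaussian, the monotonicity of $h(V+rZ|O)$ in $r$, and data processing. The last assertion is the Kaimanovich–Vershik inequality [12].

## 3. Results overview

During one item, forgetting contracts volumes in the space of couplings by $e^{-D\ell}$. This makes room for at most $D\ell\simeq aN/2$ nats, while the item brings about $N\log2$. Our first result is that none of this room is wasted, even if the observer already knows part of the history. Let $\Sigma_i^\mu$ equal $\xi_i^\mu$ with probability $\omega$ and $0$ otherwise, independently for all $i,\mu$.

**Theorem 1 (one item).** *For every $a>0$ and $\omega\in[0,1)$,*
$$\lim_{r\to0}\ \liminf_{N\to\infty}\ \frac1N I(\xi^0;K+rZ\,|\,\Sigma)=\min\Big\{\frac a2,\ (1-\omega)\log2\Big\},$$
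*and the same holds with $\limsup$.*

The next two theorems describe the two sides of the transition. Let $h_2$ be the binary entropy.

**Theorem 2 (slow forgetting).** *Let $a<2\log2$ and $\delta>0$. Put*
$$\bar m(T)=\limsup_{N\to\infty}\ \sup_{\hat X}\ \mathbb E\,m_{T,\delta}(X,\hat X),$$
*where the supremum is over all decoders that are given $K$ exactly. Then $\bar m(T)\to0$ as $T\to\infty$. Moreover $\bar m(T)\le m_*$ for every $T$, where $m_*\in(0,1)$ solves $h_2\big(\frac{1-m_*}2\big)=\log2-\frac a2$.*

**Theorem 3 (fast forgetting).** *Let $a>2\log2$ and $T,\delta>0$. There is $\varepsilon>0$ such that, for all large $N$, there are a decoder and a set $\mathcal G$ of histories of probability at least $1-\delta$ with the following property. For every $X\in\mathcal G$ and every $\tilde K$ with $|\tilde K-K(X)|\le\varepsilon\sqrt D$,*
$$m_{T,\delta}\big(X,\hat X(\tilde K)\big)\ge1-\delta.$$

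Since the error in Theorem 3 may be chosen adversarially, we can remove the strong-signal approximation.

**Theorem 4 (full dynamics).** *Let $a>2\log2$, and fix $g,\sigma,T,\delta$. There is a constant $C$ with the following property. Suppose that $\Delta_0\ge C$, that $I_0\ge2J_0+C$, and that $t$ is a multiple of $\Delta_0$ with $\gamma t\ge C$. Then, for all large $N$, a decoder applied to the couplings $J(t)$ of (1) achieves $m_{T,\delta}\ge1-\delta$ with probability at least $1-3\delta$.*

With exact couplings the same threshold holds at every size, for a dense set of forgetting rates. This complement is an application of [11].

**Proposition 5 (fixed size).** *Let $N\ge3$ and let $\lambda\in(0,1)$ be rational. Then $K$ almost surely determines every $\xi^\mu$ up to sign if and only if $N\gamma\Delta_0\ge2\log2$.*

## 4. Information left by one news item

We prove Theorem 1.

### 4.1. The dimension of the couplings

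Let $\iota(r)=I(\xi^0;K+rZ|\Sigma)$ and $F_N(s)=S_{e^{-s}}(K|\Sigma)/D$. Removing item $0$ from $K$ leaves an independent copy of $\lambda K$. Hence

$$\iota(e^{-s})=D\,\big[F_N(s)-F_N(s-\ell)\big]. \tag{4}$$

By (S2), $\iota\le D\ell$. Also $\iota\le H(\xi^0|\Sigma)=(1-\omega)N\log2$. This gives the upper bound.

Suppose that the lower bound fails. Since $\iota$ is nonincreasing in $r$, a diagonal argument gives a number $\beta<\min\{a/2,(1-\omega)\log2\}$ and a subsequence along which $\limsup\iota(r)/N\le\beta$ for every $r>0$.

The functions $F_N$ are $1$-Lipschitz and bounded at $0$, so along a further subsequence they converge locally uniformly to a function $F$. By (4), their linear interpolations on $\ell\mathbb Z$ are convex. Thus $F$ is convex, with slopes at most $2\beta/a$, and $d=\lim_{s\to\infty}F(s)/s$ satisfies

$$d<1,\qquad 4f:=(1-\omega)\log2-\frac{ad}{2}>0. \tag{5}$$

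We will derive a contradiction. We always let $N\to\infty$ first and $T\to\infty$ afterwards, with all other constants fixed. The notation $o(T)$ refers to this order of limits.

### 4.2. The unresolved past adds little entropy

Fix $L\ge1$, to be chosen below, and put

$$n=\lfloor T/\ell\rfloor,\qquad r=e^{-(1+L)T},\qquad A=K(X^{<n}),\qquad B=K-A.$$

We attach to $A$ the coarse observation

$$O=(Y,\Sigma^{<n}),\qquad Y=A+e^{-T}Z'.$$

By (S3) and (S1), $S_{e^{-T}}(A|\Sigma)$ differs from $S_{e^{-T}}(K|\Sigma)$ by at most $S_{e^{-T}}(B|\Sigma)\le D$. Therefore

$$S_{e^{-T}}(A|\Sigma)=D\,(dT+o(T)),\qquad S_r(B|\Sigma)=D\,(dLT+o(T)), \tag{6}$$

where the second identity holds because $B$ is a copy of $\lambda^nK$. Since $DT\simeq nNa/2$, for large $T$ we get

$$H(X^{<n}|O)=(1-\omega)nN\log2-S_{e^{-T}}(A|\Sigma)\ge3fnN. \tag{7}$$

So $O$ leaves much of the recent past unresolved.

Nevertheless, once $O$ is known, adding $A$ to $B$ creates little entropy at the fine scale $r$. Computing $I(Y;K+rZ|\Sigma)$ in two ways gives

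$$S_r(K|\Sigma)-S_r(K|Y,\Sigma)=S_{e^{-T}}(A|\Sigma)-S_{e^{-T}}(A\,|\,K+rZ,\Sigma).$$

The last entropy is at most $D$ by (S1). Using (6) and $S_r(K|\Sigma)=D\,(d(1+L)T+o(T))$, we find

$$\kappa:=S_r(K|Y,\Sigma)-S_r(B|\Sigma)=D\,o(T).$$

Let $G_k$ be the sum of $k$ independent copies of $A$. Let $\phi(k)$ be its entropy $S_r$, given the corresponding copies of $O$. By (S3), $\phi$ is concave, and $\phi(0)=0$. Property (S1) bounds $\phi$ in one way. Adding the copies to $B$ one at a time, at a cost of at most $\kappa$ each by (S3), bounds it in another:

$$\phi(k)\le D\,(LT+k),\qquad \phi(k)\le S_r(B|\Sigma)+k\kappa=D\,(dLT+o(T)). \tag{8}$$

### 4.3. Sums of copies fill all directions

Fix a small $\theta>0$. Choose integers $b$ and $M$, and then $L$, so that

$$1/b\le\min(\theta,f),\qquad (1-f/4)^M\le\theta,\qquad L\ge4Mb/\theta.$$

Divide the agents into $b$ *groups* whose sizes differ by at most one. Divide each group into a fixed number of nonempty *cells* of size at most $fN/(5aL)$. A *block* is a set of pairs $P\times Q$, where $Q$ is a group and $P$ is a cell of an earlier group. The blocks are disjoint and cover at least $(1-\theta)D$ pairs.

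In Appendix A we deduce from (7) that a sum of $M$ copies of $A$ fills a single block.

**Lemma 6.** *Let $(A^{(l)},O^{(l)})$, $1\le l\le M$, be independent copies of $(A,O)$. For large $T$, then large $N$, and every block,*
$$S_r\Big(\sum_lA^{(l)}_{P\times Q}\ \Big|\ O^{(1)},\dots,O^{(M)}\Big)\ge(1-3\theta)\,LT\,|P||Q|.$$

We now isolate the blocks by symmetry. A sign vector $\chi$ acts on $\mathbb R^D$ by $(\chi V)_{ij}=\chi_i\chi_jV_{ij}$, and on $\Sigma$ by multiplying row $i$ by $\chi_i$. This action preserves the law of $(A,O)$.

Let $\Gamma$ be the group of sign vectors that are constant on cells. Let $\chi_P$ be $-1$ exactly on $P$, and define $\chi_Q$ likewise. Consider the operator

$$\Pi_{PQ}=\sum_{\chi\in\Gamma}\chi+(1-\chi_P)(1-\chi_Q).$$

Its two negative terms cancel against the sum, so it is a sum of elements of $\Gamma$, with repetitions. On pairs of agents in different cells the sum over $\Gamma$ vanishes. On such pairs $\Pi_{PQ}$ therefore multiplies by $4$ inside $P\times Q$ and by $0$ elsewhere.

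Take $M$ independent copies of $(A,O)$ for each block, apply that block's operator to each, and add everything. The result has the form

$$U=A_1+\dots+A_q,$$

where $q$ is independent of $N$ and $T$. The summands are dependent, but each comes with side information $O_j$ such that $(A_j,O_j)$ has the law of $(A,O)$. Let $\mathcal O=(O_j)_{j\le q}$. Dropping the coordinates outside the blocks and applying Lemma 6 to each of the independent blocks gives

$$S_r(U|\mathcal O)\ge(1-4\theta)\,LTD. \tag{9}$$

The factor $4$ can only increase the entropy, by (S2).

Next we compare $U$ with a sum of independent copies. For each $j$ take a fresh copy $G_k^j$ of $G_k$, with its side information, and form the outputs $A_j+G_k^j+rZ_j$. The added terms are independent of one another and of $(A_j,O_j)_{j\le q}$. By subadditivity of entropy, the information in all the outputs about $(A_1,\dots,A_q)$, given all side information, is at most

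$$q\,[\phi(k+1)-\phi(k)]\le q\,\phi(k)/k.$$

The sum of the outputs is $U+G_{qk}+r\sqrt q\,Z$. Data processing, (S3) and (S2) now give

$$S_r(U|\mathcal O)-\frac D2\log q\ \le\ S_{r\sqrt q}(U|\mathcal O)\ \le\ \phi(qk)+\frac qk\,\phi(k).$$

Insert (9), the second bound of (8) for $\phi(qk)$, and the first for $\phi(k)$. Dividing by $LTD$ and letting $T\to\infty$ yields

$$1-4\theta\le d+q/k.$$

Let $k\to\infty$ and then $\theta\to0$. We obtain $d\ge1$, which contradicts (5). ∎

## 5. Slow forgetting

We prove Theorem 2. The idea is familiar for capacity-achieving codes used above their threshold [16]: the couplings are nearly independent of a sparse random sample of the history.

Let $n=\lfloor T/\ell\rfloor$. By (S2), $I(X^{<n};K+rZ)=S_r(K)-S_r(\lambda^nK)\le nD\ell$. Mutual information is lower semicontinuous under convergence in law, so

$$I(X^{<n};K)\le nD\ell\le DT. \tag{10}$$

Let $m^\mu$ be the $\mu$-th term of (3). Given $K$, we can describe $\xi^\mu$ by the maximizing $\nu$, a sign, and the set of wrong entries. Hence

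$$H(\xi^\mu|K)\le O(\log N)+Nh_2\Big(\frac{1-\mathbb Em^\mu}2\Big).$$

Summing over $\mu<n$, and using (10) and concavity, we get
$$h_2\Big(\frac{1-\mathbb E\,m_{T,\delta}}2\Big)\ge\log2-\frac a2-o(1).$$
Thus $\bar m(T)\le m_*$.

Now take $\omega=1-a/(2\log2)>0$. Theorem 1 and (4) give $F_N(T)\ge T-o(T)$, so

$$I(X^{<n};K\,|\,\Sigma^{<n})\ge S_{e^{-T}}(K|\Sigma^{<n})-S_{e^{-T}}(\lambda^nK)\ge DF_N(T)-D\ge D\,(T-o(T)).$$

The columns of $\Sigma$ are independent, and $\Sigma^{<n}$ is independent of $K$ given $X^{<n}$. With (10) this gives

$$\sum_{\mu<n}I(\Sigma^\mu;K)\le I(\Sigma^{<n};K)=I(X^{<n};K)-I(X^{<n};K|\Sigma^{<n})=D\,o(T). \tag{11}$$

Put $\Psi_\mu=\max_\nu|\Sigma^\mu\cdot\hat\xi^\nu|$, with $\nu$ ranging as in (3). By Jensen's inequality, $\mathbb E[\Psi_\mu|X]\ge\omega Nm^\mu$. If $\Sigma^\mu$ were independent of $K$, we would have $\mathbb Ee^{z\Psi_\mu}\le O(N)\,e^{z^2N/2}$ for all $z>0$. The variational formula for relative entropy therefore gives

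$$z\,\omega N\,\mathbb Em^\mu\le I(\Sigma^\mu;K)+\frac{z^2N}2+O(\log N).$$

Averaging over $\mu$ and using (11), we get $\limsup_{T\to\infty}\bar m(T)\le z/(2\omega)$. Let $z\to0$. ∎

## 6. Fast forgetting

Small conditional entropy does not yet give a reconstruction, since a few very different histories might share the same couplings. The following statement excludes this.

**Proposition 7.** *Let $a>2\log2$. For each $N$, let $X$ and $X'$ be uniformly random histories with any joint law such that $\mathbb E|K(X)-K(X')|^2=o(N^2)$. Then $m_{T,\delta}(X,X')\to1$ in probability, for all $T,\delta>0$.*

### 6.1. Preliminary estimates

Write $w_\mu=c_Np_\mu$, where $p_\mu=(1-\lambda)\lambda^\mu$ and $c_N\asymp\sqrt N$. For rows $x,y$ put
$$\rho(x,y)=\sum_\mu p_\mu\mathbf 1[x_\mu\ne y_\mu].$$
For matrices, $\rho$ denotes the average over rows. Let $\Lambda(X)$ be the operator norm of $X\operatorname{diag}(\sqrt{p_\mu})$. For matrices with at most $N$ rows,

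$$\begin{aligned}|XW(x-y)|&\le2c_N\Lambda(X)\sqrt{\rho(x,y)},\\ |K(X)-K(Y)|&\le2c_N\big(\Lambda(X)+\Lambda(Y)\big)\sqrt{N\rho(X,Y)}.\end{aligned} \tag{12}$$

A random $N\times N$ sign matrix has expected operator norm $O(\sqrt N)$. Cut a uniform $X$ into batches of $N$ columns. If $X^{\ge k}$ denotes $X$ with its first $k$ columns set to zero, we obtain

$$\mathbb E\Lambda(X^{\ge k})=O(\lambda^{k/2})\quad\text{uniformly in }k\ge0. \tag{13}$$

In particular, the factors $\Lambda$ in (12) are bounded in probability for uniform matrices. Appendix B proves a converse to the first bound in (12).

**Lemma 8.** *Let $X$ be uniform with $N_1\le N$ rows and $n$ columns, where $\lim N_1\ell>\log3$ and $n\ell\to\infty$. For every $\theta\in(0,1)$ there is $c>0$ such that, for large $N$, with probability at least $1-\theta$,*
$$|XW(x-y)|\ge c\sqrt N\quad\text{for all rows }x,y\text{ with }\rho(x,y)\ge\theta.$$

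We also use Marton's coupling [17]. A law on $\{\pm1\}^E$ with relative entropy $\mathcal H$ with respect to the uniform law can be coupled to the uniform law so that

$$\sum_{e\in E}\mathbb P(x_e\ne y_e)^2\le\mathcal H/2. \tag{14}$$

One couples the coordinates in turn and applies Pinsker's inequality and the chain rule.

### 6.2. Proof of Proposition 7

Relabel the agents of both histories by the same uniform permutation. Fix $\eta>0$ with $(1-\eta)a>2\log2$. Let $R$ consist of the last $\lceil\eta N\rceil$ agents and $\bar R$ of the others.

**Step 1: the agents in $\bar R$ reveal little about those in $R$.** Take $n=\lfloor T_1/\ell\rfloor$ with $T_1$ fixed. Then

$$H(X'^{<n}_{\bar R}|X_{\bar R})\le H\big(X'^{<n}_{\bar R}\,\big|\,K(X'_{\bar R})+rZ\big)+S_r\big(K(X'_{\bar R})\,\big|\,X_{\bar R}\big).$$

For fixed $r$ the last term is $o(N^2)$, by (S1). By the chain rule, the first term on the right equals $\sum_{\mu<n}\big(|\bar R|\log2-\iota(r\lambda^{-\mu})\big)$, where $\iota$ refers to the society $\bar R$ and $\omega=0$. Theorem 1 makes this an arbitrarily small multiple of $N^2$ when $r$ is small.

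The left side is therefore $o(N^2)$. This remains true if $T_1$ tends to infinity slowly enough with $N$, and also with $X$ and $X'$ exchanged. Fix such an $n$, and let $\mathcal F=(X^{<n}_{\bar R},X'^{<n}_{\bar R})$. Since $X_R$ is independent of $X_{\bar R}$,

$$I(X_R;\mathcal F)\le H(X'^{<n}_{\bar R}|X_{\bar R})=o(N^2),\qquad\text{and likewise}\quad I(X'_R;\mathcal F)=o(N^2). \tag{15}$$

From now on we truncate all histories to $n$ columns. The hypothesis is preserved because $\lambda^n\to0$.

**Step 2: a coupling of single rows.** Fix $i\in R$. By independence of the rows, exchangeability and (15), both $I(x_i;\mathcal F)$ and $I(x_i';\mathcal F)$ are $o(N)$.

Apply (14) to $x_i$ and to $x_i'$, conditionally on $\mathcal F$. We obtain rows $y,y'$, each uniform given $\mathcal F$. Since $\sum p_\mu^2=O(1/N)$, the Cauchy–Schwarz inequality gives $\mathbb E\rho(x_i,y)\to0$ and $\mathbb E\rho(x_i',y')\to0$.

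The hypothesis and exchangeability give $\mathbb E|X_{\bar R}Wx_i-X'_{\bar R}Wx_i'|^2=o(N)$. With (12),

$$|X_{\bar R}Wy-X'_{\bar R}Wy'|=o(\sqrt N)\quad\text{in probability.} \tag{16}$$

Let $\varpi$ be the conditional law of $(y,y')$ given $\mathcal F$.

**Step 3: replacing the rows in $R$ by independent pairs.** Apply (14) to the whole of $X_R$, conditionally on $\mathcal F$. By (15) and Cauchy–Schwarz, we obtain a matrix $Y$, uniform given $\mathcal F$, with $\mathbb E\rho(X_R,Y)\to0$.

Draw the rows of a matrix $Y'$ independently from the laws $\varpi(\,\cdot\,|y_i)$. Given $\mathcal F$, the pairs $(y_i,y_i')$ are independent with law $\varpi$. In particular $Y'$ is uniform. For a uniformly chosen $i\in R$,

$$X'_{\bar R}Wy_i'\approx X_{\bar R}Wy_i\approx X_{\bar R}Wx_i\approx X'_{\bar R}Wx_i'.$$

The three errors are $o(\sqrt N)$ in probability, by (16), (12) and the hypothesis respectively. Lemma 8 applies to $X'_{\bar R}$ because $2\log2>\log3$. It gives $\mathbb E\rho(X'_R,Y')\to0$.

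By (12), $|K(Y)-K(Y')|=o(N)$ in probability. The entries have fourth moments at most $3$, so by uniform integrability

$$\mathbb E\big(K(Y)_{ij}-K(Y')_{ij}\big)^2\to0\qquad(i\ne j\text{ in }R). \tag{17}$$

**Step 4: the coupling is nearly a signed permutation.** Put

$$C_{\mu\nu}=\int y_\mu y'_\nu\,d\varpi,\qquad \alpha_\mu=\sum_\nu C_{\mu\nu}^2,\qquad \alpha'_\nu=\sum_\mu C_{\mu\nu}^2.$$

Bessel's inequality gives $\alpha_\mu,\alpha'_\nu\le1$. Conditionally on $\mathcal F$, the expectation in (17) is

$$2\sum_\mu w_\mu^2-2\sum_{\mu,\nu}w_\mu w_\nu C_{\mu\nu}^2=\sum_{\mu,\nu}(w_\mu-w_\nu)^2C_{\mu\nu}^2+\sum_\mu w_\mu^2(1-\alpha_\mu)+\sum_\nu w_\nu^2(1-\alpha'_\nu).$$

Choose $\mu$ uniformly below $\lfloor T/\ell\rfloor$, a range in which $w_\mu^2\asymp1/N$. All terms on the right are nonnegative, so in probability

$$\alpha_\mu\to1,\qquad \sum_\nu(1-\lambda^{\nu-\mu})^2C_{\mu\nu}^2\to0. \tag{18}$$

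We now use a simple form of the Friedgut–Kalai–Naor argument [18]. The sum $\zeta=\sum_\nu C_{\mu\nu}y'_\nu$ satisfies $\int(\zeta-y_\mu)^2d\varpi=1-\alpha_\mu$, and its moments are bounded by Khintchine's inequality. Since $y_\mu=\pm1$,

$$3\alpha_\mu^2-2\sum_\nu C_{\mu\nu}^4=\int\zeta^4\,d\varpi\to1.$$

Hence $\sum_\nu C_{\mu\nu}^4\to1$, and so $\max_\nu C_{\mu\nu}^2\to1$. By (18), the maximizer $\nu(\mu)$ satisfies $\ell\,|\nu(\mu)-\mu|\to0$. Because $\alpha'_\nu\le1$, the map $\mu\mapsto\nu(\mu)$ is injective on the indices where the maximum exceeds $1/2$.

Thus column $\mu$ of $Y$ agrees, up to sign, with column $\nu(\mu)$ of $Y'$ on all but a vanishing fraction of $R$. Step 3 and injectivity transfer this agreement to $X_R$ and $X'_R$.

Finally, $R$ is a uniform random subset of the original agents. By Hoeffding's inequality for sampling without replacement, overlaps computed on $R$ and on all agents differ by $o(1)$ in probability, simultaneously for the $O(N^2)$ pairs $\mu,\nu\le(T+\delta)/\ell$. ∎

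### 6.3. Proof of Theorem 3

Truncate histories to $N^2$ columns. This changes every entry of $K$ by $o(1)$, uniformly. Join two truncated histories by an edge if

$$|K(X)-K(X')|\le3\varepsilon\sqrt D\quad\text{and}\quad\min\{m_{T,\delta}(X,X'),\,m_{T,\delta}(X',X)\}<1-\delta.$$

Take a maximal matching of this finite graph. Exchanging partners, while leaving unmatched vertices and all older columns unchanged, couples two uniform histories. Their couplings differ by at most $3\varepsilon\sqrt D$. Their overlap is below $1-\delta$ with probability at least half the fraction of matched vertices.

If that fraction exceeded $\delta$ along a sequence with $\varepsilon\to0$ and $N\to\infty$, Proposition 7 would fail. So for some $\varepsilon>0$ it is at most $\delta$ for all large $N$.

Let $\mathcal G$ consist of the histories whose truncation is unmatched. No two unmatched vertices are adjacent, so

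$$X,X'\in\mathcal G,\quad|K(X)-K(X')|\le2\varepsilon\sqrt D\quad\Longrightarrow\quad m_{T,\delta}(X,X')\ge1-\delta. \tag{19}$$

The decoder returns any member of $\mathcal G$ whose couplings lie within $\varepsilon\sqrt D$ of the observation, if there is one. ∎

## 7. Signals of finite strength

We prove Theorem 4. Let $\xi(s)$ be the item scheduled at time $s\le t$, and set the opinion vector $\mathbf g(s)$ to zero for $s<0$. Define the misalignment

$$\mathcal E=\frac\gamma N\int_{-\infty}^te^{-\gamma(t-s)}\,|\mathbf g(s)-\xi(s)|^2\,ds.$$

The interaction term in (1) is at most $J_0$ in absolute value. Once an item has been on for two units of time, integrating (1) gives

$$\xi_i(s)\,u_i(s)\ge I_0(1-2e^{-2})-J_0-|\zeta_i(s)|\ge C/2-|\zeta_i(s)|,$$

where $\zeta_i(s)\sim\mathcal N(0,\sigma^2/2)$. The first two units of each item carry at most a fraction $2/\Delta_0$ of its weight, and negative times carry weight $e^{-\gamma t}$. Hence $\mathbb E\,\mathcal E\to0$ as $C\to\infty$, uniformly in $N$.

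Small misalignment need not give a small error in the norm of Theorem 3, because the errors of different agents may be correlated. It does give a small error in the trace norm $\|\cdot\|_1$. We have

$$XWX^{\mathsf T}=c_N\gamma\int_{-\infty}^te^{-\gamma(t-s)}\xi(s)\xi(s)^{\mathsf T}ds,\qquad\|\mathbf g\mathbf g^{\mathsf T}-\xi\xi^{\mathsf T}\|_1\le2\sqrt N\,|\mathbf g-\xi|.$$

Let $\hat J$ have off-diagonal entries $c_NNJ_{ij}(t)/J_0$ and diagonal entries $c_N$. Deleting the diagonal of a matrix at most doubles its trace norm, so

$$\|\hat J-XWX^{\mathsf T}\|_1\le4c_NN\sqrt{\mathcal E}.$$

By (13), choose $C_0$ with $\mathbb P(\Lambda(X)>C_0)\le\delta$. For a small constant $e_0$, let the decoder return any $X'\in\mathcal G$ such that

$$\Lambda(X')\le C_0,\qquad\|\hat J-X'WX'^{\mathsf T}\|_1\le4c_NN\sqrt{e_0}.$$

If $C$ is large, the true history qualifies with probability at least $1-3\delta$. In that case $XWX^{\mathsf T}-X'WX'^{\mathsf T}$ has operator norm at most $c_NC_0^2$ and trace norm at most $8c_NN\sqrt{e_0}$. Its squared Frobenius norm is at most the product of the two, so

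$$|K(X)-K(X')|^2\le8C_0^2c_N^2N\sqrt{e_0}=O(N^2\sqrt{e_0}).$$

Choose $e_0$ so that this is at most $4\varepsilon^2D$, then choose $C$, and apply (19). ∎

## 8. A society of fixed size

We prove Proposition 5. We use Corollary 1.7 of [11], in the following case. Take $k$ similarities of $\mathbb R^D$ with ratio $\lambda$ and algebraic coefficients. Suppose that their orthogonal parts act irreducibly and that distinct words of equal length give distinct compositions. Then the self-similar measure with equal weights has dimension $\min\{D,\log k/\log(1/\lambda)\}$.

We obtain irreducibility from symmetry, as is done for the Sierpiński gasket in [11]. Signed permutations of the agents act irreducibly on $\mathbb R^D$: sign changes act on the coordinates by distinct characters, and permutations are transitive on pairs. This group is generated by three elements and preserves the law of $K$.

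Assign to each of the $2^{N-1}$ classes $\pm\xi$ a signed permutation $U_\xi$, in such a way that these generate the group. The law of $K/w_0$ is then self-similar for the maps

$$V\mapsto\lambda U_\xi V+(\xi_i\xi_j)_{i<j}.$$

For two distinct words of equal length, some coordinate of the translation parts differs by twice the value at $\lambda$ of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Such a polynomial has no rational root in $(0,1)$. The dimension is therefore $\min\{D,(N-1)\log2/\ell\}$.

By exact dimensionality [19], this is also the limit of $S_r(K)/\log(1/r)$ as $r\to0$, since $S_r$ differs by a bounded amount from the entropy on a grid of mesh $r$. By (4), the same limit is $\iota(0+)/\ell=I(\xi^0;K)/\ell$. Hence

$$I(\xi^0;K)=\min\{D\ell,\ (N-1)\log2\}.$$

So $K$ determines $\pm\xi^0$ exactly when $N\ell\ge2\log2$. In that case we subtract item $0$, divide by $\lambda$, and repeat. ∎

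## 9. Conclusions

For independent unbiased news and strong signals, the couplings of a large society keep a readable record when fewer than $N/(2\log2)$ items arrive per memory time. Any fixed number of memory times is then accessible at a precision that does not depend on the size of the society. When more items arrive, even exact couplings of the form (2) give vanishing average overlap with a long past. Lengthening the agents' memory can therefore destroy the record.

Several questions remain. Our decoders search exhaustively, and we do not know an efficient one. The proof does not quantify how the required precision depends on $T$. Theorem 2 concerns the strong-signal couplings, and we have not extended it to the full dynamics. Reconstruction at finite precision at $a=2\log2$ is also left open.

## Appendix A. Entropy of one block

We first record an estimate used in both appendices. Let $\zeta$ be a sum of independent uniform signs, with coefficients at most $w_0$ in absolute value and with variance $v^2$. By the Berry–Esseen theorem, its distribution function is within $w_0/v$ of the Gaussian one. The function $e^{-x^2/r^2}$ has total variation $2$, so

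$$\mathbb Ee^{-\zeta^2/r^2}\le(r+2w_0)/v. \tag{20}$$

**Proof of Lemma 6.** We follow the leftover hash argument for block sources [14, 15], with $X_P$ as the seed. All rows have length $n$. Label the agents of $Q$ as $1,\dots,|Q|$. Let $O'$ be the part of $O$ that involves no agent of $P$.

By exchangeability, $H(x_j|O,x_{<j})$ is nonincreasing in $j$. It is at most $n$, and its sum over all $N$ agents is at least $3fnN$ by (7). It is therefore at least $fn$ for $j\le2fN$. In particular, $H(x_j|O',x_{<j})\ge fn$ for $j\in Q$.

Fix $j\in Q$ and let $\psi$ be the conditional law of $x_j$ given $(O',x_{<j})$. Call $x$ *light* if $\psi(x)\le e^{-fn/2}$, and let $\alpha$ be the mass of the light points. The entropy of $\psi$ is at most $\log2+\alpha n\log2+fn/2$, so $\mathbb E\alpha\ge f/2$ for large $N$.

Call the row *good* if $x_j$ is light and $\alpha\ge f/4$. This event has probability at least $f/4$. Given $(O',x_{<j})$ and goodness, the atoms of the law of $x_j$ are at most $(4/f)e^{-fn/2}$. Moreover $X_P$ is still uniform and independent of $x_j$.

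Let $x,x'$ be independent samples of this conditional law. Choose $c>0$, depending only on $f$, so that Hamming balls of radius $cn$ have at most $e^{fn/5}$ points. Then $x$ and $x'$ differ in fewer than $cn$ places with probability at most $e^{-fn/4}$.

If they differ in at least $cn$ places, the coordinates of $X_PW(x-x')/2$ are independent sums of signs. Their variance is at least $cnw_n^2$, which exceeds $e^{-2T}$ for large $T$. By (20), and since $w_0\to0$ and $|P|LT\le fn/4$,

$$\mathbb E\exp\Big(-\frac{|X_PW(x-x')|^2}{4r^2}\Big)\le e^{-fn/4}+(2e^{-LT})^{|P|}\le(4e^{-LT})^{|P|}.$$

Let $\varphi$ be the density of $X_PWx+rZ$ given $X_P$. The left side equals $(4\pi r^2)^{|P|/2}\,\mathbb E\int\varphi^2$. Using $h(\varphi)\ge-\log\int\varphi^2$ and Jensen's inequality, we get

$$S_r(X_PWx\,|\,X_P)\ge|P|\,(LT-2). \tag{21}$$

Now let $V=\sum_lA^{(l)}_{P\times Q}$. Its column $j$ is $\sum_lX_P^{(l)}Wx_j^{(l)}$. Condition on $O'$, $\Sigma_P^{<n}$ and $X_P$ in all $M$ copies, and apply the chain rule over $j\in Q$. For column $j$, condition further on all the $x^{(l)}_{<j}$ and on which copies are good. If some copy is good, condition also on $x_j^{(l)}$ in all copies except the first good one. These conditionings can only lower the entropy.

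A good copy exists with probability at least $1-(1-f/4)^M\ge1-\theta$, and (21) applies to it. Otherwise we bound the contribution of the column below by zero. Hence

$$S_r\big(V\ \big|\ O',\Sigma^{<n}\text{ in all copies}\big)\ge(1-\theta)\,|P||Q|\,(LT-2).$$

It remains to reveal the entries of the $Y^{(l)}$ that involve $P$. There are at most $M|P|N$ of them. By data processing and (S1), revealing them lowers the entropy by at most

$$\tfrac12M|P|N\log(1+e^{2T})\le2M|P|NT\le\theta\,LT\,|P||Q|,$$

where we used $|Q|\ge N/(2b)$ and $L\ge4Mb/\theta$. The lemma follows for large $T$. ∎

## Appendix B. Separation of rows

**Proof of Lemma 8.** Put $z=(x-y)/2$, $k=\lfloor T_2/\ell\rfloor$ and $r=\lambda^k$, where $T_2$ is a large constant. By (13) there is $C_1$, independent of $T_2$, such that with probability at least $1-\theta/2$,

$$|X^{\ge k}Wz|\le c_N\Lambda(X^{\ge k})\,\lambda^{k/2}\le C_1r\sqrt{N_1}\qquad\text{for all }z\in\{0,\pm1\}^n.$$

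Suppose that $\rho(x,y)\ge\theta$. The indices with $\lambda^\mu\le\theta/2$ have total weight $\sum p_\mu\le\theta/2$, and $w_\mu^2\ge\lambda^\mu p_\mu$. For large $T_2$ it follows that $\sum_{\mu<k}w_\mu^2z_\mu^2\ge\theta^2/4$.

Let $V_z=\sum_{\mu<k}w_\mu z_\mu\xi^\mu$ be the contribution of the first $k$ columns to $XWz$. By (20) and Markov's inequality, for large $N$,

$$\mathbb P\big(|V_z|\le2C_1r\sqrt{N_1}\big)\le\big(4e^{4C_1^2}r/\theta\big)^{N_1}.$$

There are at most $3^k=r^{-\log3/\ell}$ choices for the first $k$ entries of $z$. The union bound is therefore

$$\Big(4e^{4C_1^2}\theta^{-1}\,r^{\,1-\log3/(N_1\ell)}\Big)^{N_1}.$$

The exponent of $r$ has a positive limit, so this tends to zero if $T_2$ is large enough. Outside the two exceptional events, $|XWz|\ge C_1r\sqrt{N_1}$ for every pair with $\rho(x,y)\ge\theta$. Since $r\ge e^{-T_2}$ and $N_1\asymp N$, the lemma follows. ∎
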